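\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\title{Deterministic Multipliers Cannot Accelerate Heavy-Ball Schemes\\
with Bounded Steps, but Variable Splitting Can}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lagrange multiplier schemes for the second-order flow rescale the step and the momentum by scalars computed from the observed energy. We study whether scalar feedback of any kind can give acceleration. Consider the heavy-ball method, in either of its two usual forms, with momentum in $[0,1]$ and step size in $[0,A/L]$, $A\ge1$. Both parameters may be chosen by an arbitrary deterministic rule from all function values and gradients at the iterates. For every such rule and every $n\ge2$, we construct an $L$-smooth convex function on $\R^{3n+5}$, with a minimizer within distance $R$ of the initial point, on which each of the first $n$ iterates has error at least $cLR^2/(An\log^2n)$. For fixed $A$, this is the rate of gradient descent up to the logarithmic factor. The bound applies to the scheme LLM-SOF of Li, Liu, Mao, Wei and Zhao and to its relaxed variant, with scalar stabilization and $\Delta t^2\le A/L$. In contrast, their splitting scheme LLM-VOS and its relaxed variant attain the optimal rate $O(LR^2/n^2)$, with parameters depending on $n$ and after a rescaling and a large enough shift of the objective. This establishes a worst-case separation between the two discretizations.
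\end{abstract}

\section{Introduction}
Momentum methods are among the most widely used algorithms in large-scale optimization. The simplest is Polyak's heavy-ball method \cite{Polyak}, which stores one velocity vector, adds a multiple of the current gradient to it, and moves along the result. Its performance depends on two scalars, the step size and the momentum. Much work has gone into choosing them during the run, for example by restarts \cite{OC}.

Energy-stable time stepping offers a systematic way to make this choice. Liu, Shen and Zhang \cite{LSZ} built optimization methods from the scalar auxiliary variable approach, and energy-based methods with momentum were studied in \cite{LT,CLXY}. Recently, Li, Liu, Mao, Wei and Zhao \cite{Li} introduced two Lagrange multiplier (LM) schemes. The first, LLM-SOF, discretizes the second-order flow directly. The second, LLM-VOS, uses the variable and operator splitting of \cite{VOS}. Both dissipate a modified pseudo-energy unconditionally. No convergence rate is proved in \cite{Li}, and its authors leave open why the splitting sometimes accelerates convergence.

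We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^N}f(x),
\end{equation}
where $f$ is convex and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. We assume that there is a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and put $f^*=f(x^*)$. The second-order flow
\begin{equation}\label{eq:flow}
\ddot x+\eta(t)\dot x=-\nabla f(x)
\end{equation}
dissipates the pseudo-energy $\E=f(x)+\frac12\|\dot x\|^2$, and for $\eta(t)=3/t$ it satisfies $f(x(t))-f^*=O(1/t^2)$ \cite{SBC}. In discrete time, gradient descent has error $O(LR^2/n)$ after $n$ steps. Nesterov's method has error $O(LR^2/n^2)$ \cite{Nesterov}, which is optimal in high dimension \cite{NY}.

For the heavy-ball method, the rate $O(1/n)$ was proved in \cite{GFJ}. Polyak's tuning can cycle on a strongly convex function \cite{LRP}, and Goujaud, Taylor and Dieuleveut \cite{GTD} proved that no constant parameters give acceleration on smooth strongly convex functions. The preprint \cite{HBlower} rules out the rate $O(1/n^2)$ for schedules fixed in advance, with a lower bound of order $n^{-(1+\sqrt5)/2}/\log n$ and no upper limit on the steps.\footnote{This statement is quoted from memory and is not used below.} In these results the hard function is built for parameters that are known beforehand. They do not apply to a multiplier, which sees a cycle or a rise in energy and reacts to it. Particular adaptive methods of the same algebraic form, the nonlinear conjugate gradient methods, are studied in \cite{NY,DFST}. On the positive side, the heavy-ball method can be made faster by randomizing its schedule \cite{HZ} or by assuming more smoothness \cite{Verlet}.

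In this paper we treat all deterministic feedback rules with bounded steps at once. The main contributions are as follows.
\begin{itemize}
\item \textbf{A lower bound for every deterministic rule.}
Let the momentum lie in $[0,1]$ and the step size in $[0,A/L]$, in either usual form of the heavy-ball method. Both may depend arbitrarily on $L$, $R$, $f^*$, $n$ and on all values and gradients at the iterates. In dimension $N\ge3n+5$, the worst-case error after $n$ steps is at least $cLR^2/(An\log^2n)$ (Theorem~\ref{thm:lower}). For fixed $A$, gradient descent matches this up to the factor $\log^2n$.

\item \textbf{Non-acceleration of the SOF schemes.}
The same bound holds for LLM-SOF and its relaxed variant, started from rest, with scalar stabilization, any damping, any positive energy shift and $\Delta t^2\le A/L$. If the time step is also adapted, subject to the same upper limit, the error is still at least $cLR^2/(An^{3/2}\log n)$ (Corollary~\ref{cor:SOF}).

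\item \textbf{Acceleration of the VOS schemes.}
With parameters depending on $n$, and after a rescaling and a large enough shift of $f$, LLM-VOS and its relaxed variant have error $O(LR^2/n^2)$ (Theorem~\ref{thm:VOS}). The splitting adds a gradient correction, which by the lower bound no rule of the above kind can replace.
\end{itemize}

The lower bound uses three standard tools: the resisting oracle of Nemirovski and Yudin \cite{NY}, smooth convex interpolation \cite{THG}, and the Huber function \cite{DT}. The new ingredient is Lemma~\ref{lem:turn}. It builds a convex function during the run so as to increase the speed of the iterate, without knowing the future parameters. The upper bound reduces to Nesterov's classical argument.

The paper is organized as follows. Section~2 recalls the LM schemes and defines the class of rules. Section~3 proves the lower bound, and Section~4 proves the accelerated rate. Section~5 contains concluding remarks.

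\section{LM-based methods and multiplier rules}
We follow the algorithms listed in \cite{Li}, started from rest. As there, a constant is added to $f$ to make the energy positive, so for these schemes we assume $f^*>0$. Put
\[
\E^k=f(x^k)+\tfrac12\|v^k\|^2,\qquad v^0=0,\qquad \xi^0=1,\qquad r_0=\E^0 .
\]
Given a time step $\Delta t_k>0$ and a damping coefficient $\eta^{k+1}>0$, each scheme computes a direction $z^{k+1}$. It then finds the positive root $\tilde\xi^{k+1}$ of
\begin{equation}\label{eq:root}
\Delta t_k\,\eta^{k+1}\|z^{k+1}\|^2\,\tilde\xi^2+\E^k\tilde\xi=r_k
\end{equation}
and sets $v^{k+1}=\tilde\xi^{k+1}z^{k+1}$. The modified pseudo-energy and the multiplier are updated by
\begin{equation}\label{eq:r}
r_{k+1}=\begin{cases}\tilde\xi^{k+1}\E^k&\text{(unrelaxed)},\\ \min\{r_k,\E^{k+1}\}&\text{(relaxed)},\end{cases}
\qquad \xi^{k+1}=\frac{r_{k+1}}{\E^k}.
\end{equation}
In both cases $r_k$ is positive and nonincreasing, and
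\begin{equation}\label{eq:xibound}
0<\tilde\xi^{k+1}\le r_k/\E^k\le\E^0/\E^k .
\end{equation}

\subsection{The second-order flow (SOF) schemes}
We take the stabilizing operator $\mathcal L=I$, the default in the experiments of \cite{Li}, with any constant $S\ge0$. Then
\begin{equation}\label{eq:SOF}
z^{k+1}=\theta_k\Big(\frac{v^k}{\xi^k}-\Delta t_k\nabla f(x^k)\Big),\qquad
x^{k+1}=x^k+\Delta t_k\,v^{k+1},
\end{equation}
where $\theta_k=(1+\Delta t_k\eta^{k+1}+S\Delta t_k^2)^{-1}$. With a constant time step, the unrelaxed scheme is LLM-SOF and the relaxed scheme is RSOF. The scheme ARSOF is the relaxed scheme with $\Delta t_k$ adapted according to $\xi^k$.

\subsection{The variable and operator splitting (VOS) schemes}
Here $\Delta t_k=h\in(0,1)$, $y^0=x^0$, and
\begin{equation}\label{eq:VOS}
\begin{aligned}
z^{k+1}&=\frac{v^k-h(1-h)\nabla f(x^k)}{1+h^2+h(1-h)\eta^{k+1}},\\
y^{k+1}&=y^k+h\tilde\xi^{k+1}\big((1-\eta^{k+1})z^{k+1}-\nabla f(x^k)\big),\\
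x^{k+1}&=x^k+(1-\tilde\xi^{k+1})v^k+h\big(v^{k+1}+y^{k+1}-y^k\big).
\end{aligned}
\end{equation}
These formulas give $v^k=y^k-x^k$ for all $k$. The unrelaxed scheme is LLM-VOS and the relaxed scheme is RVOS.

\subsection{General multiplier rules}
\begin{definition}\label{def:rule}
Let $A\ge1$. A \emph{multiplier rule with step bound $A$} is an iteration
\begin{equation}\label{eq:rule}
v^{k+1}=\beta_kv^k-a_k\nabla f(x^k),\qquad x^{k+1}=x^k+\tau_kv^{k+1},\qquad v^0=0,
\end{equation}
in which $\beta_k,a_k\in[0,1]$ and $\tau_k\in[0,A/L]$ are arbitrary deterministic functions of the history $(x^j,f(x^j),\nabla f(x^j))_{j\le k}$.
\end{definition}

We assume that, for some $B\ge1$, one of the following conditions holds along every history:
\begin{align}
a_i\tau_k&\le B(a_i\tau_i+a_k\tau_k)&&\text{for all }i\le k,\tag{H1}\label{H1}\\
\tau_k&\le (AB/L)\,a_k&&\text{for all }k.\tag{H2}\label{H2}
\end{align}

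\begin{rem}\label{rem:forms}
Both usual forms of the heavy-ball method satisfy \eqref{H1} with $B=1$. The choice $a_k\equiv1$ gives the form used in machine learning, with learning rate $\tau_k$ and momentum $\beta_k$. The choice $\tau_k\equiv A/L$ gives Polyak's form
\[
x^{k+1}=x^k+\beta_k(x^k-x^{k-1})-\alpha_k\nabla f(x^k),\qquad \alpha_k=a_k\tau_k\in[0,A/L].
\]
A restart is the choice $\beta_k=0$. We require no positive lower bound on the steps and no monotonicity. Condition \eqref{H2} will be used for adaptive time steps.
\end{rem}

\section{Lower bound analysis}
An adversary will answer the queries of the rule one at a time and fix the function afterwards. To accelerate, a rule must take many substantial steps while keeping its momentum. We show that during such a period the adversary can multiply the speed of the iterate again and again, and so send it far from the minimizer.

Throughout this section $n\ge2$, the letters $c,C$ denote positive absolute constants, and $s_+=\max\{s,0\}$.

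\subsection{Consistent answers}
A \emph{record} is a triple $(y,h,g)$ of a vector, a number and a vector. It represents the answer that at the point $x=y+g$ the gradient is $g$ and the value is $h+\frac12\|g\|^2$. A family of records is \emph{consistent} if
\begin{equation}\label{eq:consistent}
h_i\ge h_j+(g_j,y_i-y_j)\qquad\text{for all }i,j.
\end{equation}
The first lemma is a form of smooth convex interpolation \cite{THG}.

\begin{lemma}[Completion]\label{lem:complete}
Let finitely many consistent records be given in a Euclidean space $\mathcal X$. Let $e\in\mathcal X$ be zero or a unit vector, with $(g_j,e)\le0$ for all $j$. Then there is a convex $1$-smooth function $\Phi$ on $\mathcal X$ with the following properties.
\begin{itemize}
\item[(i)] The records of $\Phi$ at all points of $\mathcal X$ are consistent and include the given ones. Each has $h\ge\min_jh_j$.
\item[(ii)] $\min\Phi=\min_jh_j$, and the minimum is attained at any $y_j$ with minimal $h_j$.
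\item[(iii)] $(\nabla\Phi(x),e)\le0$ for all $x$, with equality if $(x,e)\ge\max_j(y_j,e)$.
\end{itemize}
\end{lemma}

\begin{proof}
Define the polyhedral convex function
\[
\varphi(y)=\min\Big\{\sum_jc_jh_j:\ c_j\ge0,\ \sum_jc_j=1,\ y=\sum_jc_jy_j+se,\ s\ge0\Big\},
\]
with $\min\emptyset=+\infty$. Let $\Phi(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$ be its Moreau envelope. It is convex and $1$-smooth, the minimizing $y$ is characterized by $x-y\in\partial\varphi(y)$, and $\nabla\Phi(x)=x-y$ \cite{Moreau}. Thus the records of $\Phi$ are the triples $(y,\varphi(y),g)$ with $g\in\partial\varphi(y)$, and these are consistent.

The hypotheses give $\varphi(y)\ge h_j+(g_j,y-y_j)$, and clearly $\varphi(y_j)\le h_j$. Hence $\varphi(y_j)=h_j$ and $g_j\in\partial\varphi(y_j)$. Since $\varphi\ge\min_jh_j$, this proves (i) and (ii).

The function $\varphi$, and hence $\Phi$, is nonincreasing along $e$. If $\|e\|=1$ and $(x,e)\ge\max_j(y_j,e)$, then for any weights $c_j$ the best $s\ge0$ makes $(x-y,e)=0$. This proves (iii).
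\end{proof}

\subsection{Amplification of the speed}
We first study an undamped game. At a state $(x,v)$ the adversary answers with a gradient $g$. The player then makes a \emph{move}
\begin{equation}\label{eq:game}
v'=v-ag,\qquad x'=x+\tau v',\qquad a\in[0,2],\quad\tau\in[0,1],\quad\alpha:=a\tau\le1 .
\end{equation}
The number $\alpha$ is the \emph{cost} of the move. The adversary learns $a$ and $\tau$ only after the move. The game has at most $n$ moves and may be stopped at any time.

We say that the adversary reaches a goal \emph{within cost $K$} if, however the player moves, the total cost is at most $K$ when the goal is reached or the game stops. A \emph{new coordinate} is a unit vector orthogonal to all vectors used so far.

\begin{lemma}[Turning construction]\label{lem:turn}
There is an absolute constant $\lambda>0$ with the following property. Let the game start from $x_0=0$, $v_0=e$, where $\|e\|=1$. Using at most two new coordinates per answer, the adversary can choose answers $g_0=0,g_1,\dots$ so that the points $y_k=x_k-g_k$ satisfy
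\begin{equation}\label{eq:signs}
(g_k,y_l-y_k)\le0,\qquad(g_k,e)\ge0,\qquad(y_k,e)\ge0\qquad\text{for all }k,l.
\end{equation}
Moreover, within cost $C\log n$ it reaches an unanswered state $(x,v)$ for which some unit vector $e'$ satisfies
\begin{equation}\label{eq:goal}
(g_k,e')\le0,\quad(y_k,e')\le(x,e')\quad\text{for all }k,\qquad(e,e')\ge0,\qquad(v,e')\ge\sqrt{1+\lambda^2}.
\end{equation}
All these vectors lie in the span of $e$ and the new coordinates.
\end{lemma}

Geometrically, $y_k$ is the projection of $x_k$ onto a convex set, and $g_k$ is an outer normal there. The adversary keeps tilting this normal slightly toward the velocity, which makes $\|g_k\|$ grow. It also keeps rotating the normal into new coordinates, so that the path never conflicts with an earlier answer.

\begin{proof}
Fix a sufficiently small absolute constant $\varepsilon>0$ and put $\lambda=\varepsilon^2$. The constants in $O(\cdot)$ do not depend on $\varepsilon$.

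\medskip\noindent\textbf{Step 1: The strategy.}
At each answered state the adversary keeps a unit vector $\nu$ and a number $\sigma$ with $g=\sigma\nu$. Write
\[
v=Tt+b\nu,\qquad\|t\|=1,\quad t\perp\nu,\quad T>0 .
\]
Initially $\sigma=0$ and $\nu=\lambda e+\sqrt{1-\lambda^2}\,p$, where $p$ is a new coordinate. Thus $b=\lambda$ and $T^2=1-\lambda^2$.

The moves are grouped into blocks. At the start of a block, denote the current values by $\nu_0,t_0,T_0$. Take another new coordinate $p$ and set
\begin{gather*}
m_0=\varepsilon t_0+\sqrt{1-\varepsilon^2}\,p,\qquad w=T_0(t_0-\varepsilon m_0),\\
\nu(\psi)=\cos\psi\,\nu_0+\sin\psi\,m_0,\qquad m(\psi)=-\sin\psi\,\nu_0+\cos\psi\,m_0 .
\end{gather*}
The vector $w$ is orthogonal to the plane spanned by $\nu_0$ and $m_0$. During the block we have $\nu=\nu(\psi)$, where $\psi$ starts from $0$ and never decreases. All answers of the block lie in this plane, so
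\[
v=w+Um(\psi)+b\nu(\psi),\qquad T^2=\|w\|^2+U^2,
\]
with $U=\varepsilon T_0$ at the start of the block.

A move replaces $b$ by $\tilde b=b-\ell$, where $\ell=a\sigma$. If $\|v'\|^2\ge1+\lambda^2$, the adversary passes to Step~5. Otherwise we call the move a \emph{turning move}. In that case let $\bar\psi\ge\psi$ be the least angle with $(v',\nu(\bar\psi))\ge\ell/4$, and put
\[
z=x'-y-\tau w=\sigma\nu(\psi)+\tau(v'-w),\qquad s=(z,m(\bar\psi)).
\]
If $s\ge0$, set $\psi'=\bar\psi$. If $s<0$, choose $\psi'\in[\psi,\bar\psi)$ with $(z,m(\psi'))=0$. This is possible because $(z,m(\psi))=\tau U\ge0$. In both cases the next answer is
\begin{equation}\label{eq:update}
g'=\sigma'\nu(\psi'),\qquad\sigma'=(z,\nu(\psi')),\qquad\text{so that}\qquad y'=y+\tau w+s_+m(\psi').
\end{equation}
If $\psi'\ge\pi/4$, a new block begins.

Steps 2 and 3 show, by induction over the turning moves, that $\bar\psi$ exists, $U>0$ and $\sigma\ge0$. So the strategy is well defined.

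\medskip\noindent\textbf{Step 2: The velocity components.}
Put
\[
Q=\|v\|^2-2b_+^2=T^2-b|b|,\qquad\mu=\ell\max\{\ell,|\tilde b|\}.
\]
We claim that every turning move satisfies
\begin{equation}\label{eq:Q}
Q'-Q\ge\tfrac38\mu,\qquad T'^2-T^2\ge-\tfrac1{16}\mu .
\end{equation}
The quantities $Q$ and $T^2$ start from $1-2\lambda^2$ and $1-\lambda^2$, and both stay below $1+\lambda^2$. Therefore \eqref{eq:Q} implies
\begin{equation}\label{eq:sums}
\sum\mu\le8\lambda^2,\qquad\sum|T'^2-T^2|\le3\lambda^2,
\end{equation}
where the sums run over all turning moves so far. Each such move changes $U^2$ and $T^2$ by the same amount. Hence
\begin{equation}\label{eq:sizes}
T=1+O(\varepsilon^4),\qquad U=\varepsilon+O(\varepsilon^3),\qquad\sum|\log(U'/U)|=O(\varepsilon^2).
\end{equation}
Here $U'$ is the value after the move and before any change of block.

Assume \eqref{eq:Q} for the earlier moves, and consider the next turning move. Replacing $b$ by $\tilde b$ raises $Q$ by
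\[
\int_{\tilde b}^b2|u|\,du\ge\frac\ell2\big(|b|+|\tilde b|\big)\ge\frac\mu2 .
\]
The result is at most $\|v'\|^2<1+\lambda^2$. So $\ell^2\le\mu\le6\lambda^2$, and in particular $\ell\le3\lambda$. Also $\tilde b^2=\|v'\|^2-T^2=O(\lambda^2)$.

Thus $v'-w$ has length $\varepsilon+O(\varepsilon^3)$ and makes an angle $O(\varepsilon)$ with $m(\psi)$. It follows that $\bar\psi$ exists and $\bar\psi-\psi=O(\varepsilon)$, so all angles lie in $[0,\pi/3]$. On $[\psi,\bar\psi]$, the derivative $(v',m(\cdot))$ of $(v',\nu(\cdot))$ lies in $[\varepsilon/2,2\varepsilon]$. Consequently
\begin{equation}\label{eq:angle}
\ell(\bar\psi-\psi)\le3\mu/\varepsilon,\qquad\tilde b\le b'\le\max\{\tilde b,\ell/4\}.
\end{equation}
Passing from $\psi$ to $\psi'$ does not change $\|v'\|$. By \eqref{eq:angle}, it lowers $Q$ by at most $\ell^2/8$ and $T^2$ by at most $\ell^2/16$. This proves \eqref{eq:Q}.

\medskip\noindent\textbf{Step 3: The cost of the turning moves.}
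Orient the plane of the block so that $\det(\nu(\psi),m(\psi))=1$. We have $g'=z-s_+m(\bar\psi)$ and $\det(z,v'-w)=\sigma U$. Therefore
\[
\sigma'U'=\det(g',v'-w)=\sigma U+s_+\,(v',\nu(\bar\psi))\ge\sigma\Big(U+\frac{as_+}4\Big).
\]
In particular $\sigma'\ge0$. Since $s=\tau(v',m(\bar\psi))-\sigma\sin(\bar\psi-\psi)$, Step~2 gives
\begin{equation}\label{eq:s}
s_+\le2\varepsilon\tau,\qquad as\ge\frac{\alpha\varepsilon}2-\frac{3\mu}\varepsilon .
\end{equation}
Using $U\le2\varepsilon$ and $1+u\ge e^{u/2}$ on $[0,1]$, we obtain $\sigma'U'\ge\sigma U\exp(\alpha/32-\mu/\varepsilon^2)$. A change of block leaves $\sigma$ unchanged. So \eqref{eq:sums} and \eqref{eq:sizes} yield
\begin{equation}\label{eq:growth}
\sigma_k\ge\tfrac12\,\sigma_j\exp\Big(\frac{\alpha_j+\dots+\alpha_{k-1}}{32}\Big),\qquad j\le k .
\end{equation}

Moves of cost less than $1/n$ have total cost at most $1$. If there are other turning moves, let $j_1$ and $j_2$ be the first and the last of them. Both have $a\ge1/n$ and $\tau\ge1/(2n)$. We claim that $\sigma_j\ge\lambda/(4n)$ for some $j\le j_1+1$.

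If $\sum_{j\le j_1}\ell_j>\lambda/2$, the claim follows from $\ell_j\le2\sigma_j$. Otherwise \eqref{eq:angle} gives $\tilde b\ge\lambda/2\ge\ell$ at move $j_1$. Then $\bar\psi=\psi$ and $\sigma'=\sigma+\tau\tilde b\ge\lambda/(4n)$, which proves the claim.

On the other hand, $\sigma_{j_2}=\ell_{j_2}/a_{j_2}\le3\lambda n$. By \eqref{eq:growth}, the moves strictly between $j_1$ and $j_2$ cost at most $32\log(24n^2)$. Hence all turning moves together cost at most $C\log n$.

\medskip\noindent\textbf{Step 4: The signs.}
Put $d_0=e$ and $d_j=y_j-y_{j-1}$ for $j\ge1$. Since $y_0=0$, the inequalities \eqref{eq:signs} follow by summation from
\begin{equation}\label{eq:local}
(g_k,d_j)\ge0\ \ (j\le k),\qquad(g_k,d_j)\le0\ \ (j>k),\qquad(e,d_j)\ge0 .
\end{equation}
For $\kappa\in\{1,2\}$ define two convex cones, relative to the current vectors $t$ and $\nu$:
\[
K^+_\kappa=\{o:\ 0\le(o,\nu)\le\kappa(o,t)\},\qquad
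K^-_\kappa=\{o:\ (o,t)\le0,\ (o,\nu)\ge\kappa(o,t)\}.
\]
Note that $K^-_\kappa=-K^+_\kappa+[0,\infty)\nu$. We prove \eqref{eq:local} block by block, together with the invariant
\begin{equation}\label{eq:cones}
\text{all $d_j$ so far lie in }K^+_\kappa,\qquad\text{all $g_j$ so far lie in }K^-_\kappa .
\end{equation}
Here $\kappa=1$ at the start of each block, and $\kappa=2$ at all times. The invariant holds initially, because $(e,\nu)=\lambda$ and $(e,t)=\sqrt{1-\lambda^2}$.

We first treat the vectors created in the current block. By \eqref{eq:update} and \eqref{eq:s}, each new $d_j$ is a nonnegative multiple of $w+u\,m(\psi_j)$, where $u\in[0,2\varepsilon]$ and $\psi_j$ is the angle of $g_j$. The current vector $t=(w+Um(\psi))/T$ has the same form. We have
\begin{equation}\label{eq:sine}
\big(\nu(\psi_k),\,w+u\,m(\psi_j)\big)=u\sin(\psi_k-\psi_j).
\end{equation}
This gives the first two inequalities of \eqref{eq:local} within the block.

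For $0\le\psi_j\le\psi$, it also gives $(\nu(\psi_j),t)\le0\le(\nu(\psi_j),\nu)$, so $\nu(\psi_j)\in K_1^-$. The vector $w+u\,m(\psi_j)$ has $\nu$-component in $[0,2\varepsilon]$ and $t$-component $1+O(\varepsilon)$, so it lies in $K_1^+$.

We next treat the older vectors, which are orthogonal to the new coordinate $p$ of the block. Let $o\perp p$ belong to $K_1^+$ at the start of the block. Put $X=(o,t_0)$ and $Y=(o,\nu_0)$, so that $0\le Y\le X$. For $u\in[0,2\varepsilon]$,
\begin{equation}\label{eq:old}
\begin{aligned}
(o,\nu(\psi))&=Y\cos\psi+\varepsilon X\sin\psi\in[0,(\cos\psi+\varepsilon)X],\\
(o,w+u\,m(\psi))&=T_0(1-\varepsilon^2)X+u(\varepsilon X\cos\psi-Y\sin\psi)=(1+O(\varepsilon))X .
\end{aligned}
\end{equation}
Thus $o$ has nonnegative inner product with every $g_k$ and every $d_k$ of the block. It stays in $K_2^+$, and it lies in $K_1^+$ once $\psi\ge\pi/4$. This applies to all older $d_j$, including $d_0=e$.

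Finally, an older $g_j$ has the form $-o+c\,\nu(0)$ with such an $o$ and some $c\ge0$. By \eqref{eq:sine} and \eqref{eq:old}, it has nonpositive inner product with every $d_k$ of the block. It stays in $K_2^-$, and it lies in $K_1^-$ once $\psi\ge\pi/4$. This proves \eqref{eq:local} and \eqref{eq:cones}.

\medskip\noindent\textbf{Step 5: The release.}
Suppose that a move gives $\|v'\|^2\ge1+\lambda^2$, and keep the values $t,\nu,T,\sigma,y$ from before this move. Define $b^*>0$ by $T^2+(b^*)^2=1+\lambda^2$. Then $b^*=O(\lambda)$. Since $|b|<b^*\le|\tilde b|$ and $\tilde b\le b$, we have $\tilde b\le-b^*$ and $\sigma>0$. Set
\[
e'=\frac{Tt-b^*\nu}{\sqrt{1+\lambda^2}} .
\]
Then $(v',e')\ge\sqrt{1+\lambda^2}$. Because $2b^*\le T$, the invariant \eqref{eq:cones} gives $(d_j,e')\ge0$ and $(g_j,e')\le0$ for all $j$.

From now on the adversary keeps $y$ fixed. It answers $g=x-y$ as long as $(x-y,e')<0$, and it stops at the first state with $(x-y,e')\ge0$. These answers do not decrease $(v,e')$, so \eqref{eq:goal} holds when it stops.

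To check \eqref{eq:local}, note that the new increments $d_j$ vanish. The vectors $g$ and $v$ stay in the plane of $\nu$ and $t$, which we orient by $\det(\nu,t)=1$. A move sends $g$ to $g'=g+\tau v'$. It preserves $\det(g,v)=\sigma T$, and $\det(g,g')=\tau\sigma T\ge0$.

Starting from $\sigma\nu$, the answers therefore turn in one direction inside the open half-plane $(\cdot,e')<0$. Hence $(g,t)=\det(\nu,g)\ge0$, and then $(g,e')<0$ forces $(g,\nu)>0$. By \eqref{eq:cones}, $(g,d_j)\ge0$ for all $j$.

It remains to bound the cost. If a move from one of these states does not end the release, then $\tau(v',e')<|(g,e')|$. Hence
\[
\alpha\le\frac{a|(g,e')|}{(v',e')}=1-\frac{(v,e')}{(v',e')}\le\log\frac{(v',e')}{(v,e')} .
\]
A turning move increases $\sigma$ by at most $1$, and $|(g,e')|$ does not increase during the release. So $|(g,e')|\le n$ and $1\le(v,e')\le2+2n^2$ throughout the release. The moves of this step therefore cost at most $2+\log(2+2n^2)$.
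\end{proof}

Next we show that the construction can be repeated. Given consistent records, call an unanswered state $(x,v)$ \emph{clear in the direction $e$}, where $\|e\|=1$, if
\[
(g_j,e)\le0\quad\text{and}\quad(y_j,e)\le(x,e)\qquad\text{for all records}.
\]
We call $(v,e)$ its \emph{speed}.

\begin{lemma}[Amplification]\label{lem:amplify}
From a clear state with speed $V>0$, the adversary can reach a clear state with speed at least $\sqrt{1+\lambda^2}\,V$ within cost $C\log n$. The records remain consistent at all times, and $\min_jh_j$ does not change. At most two new coordinates are used per answer.
\end{lemma}

\begin{proof}
Let the old records, the state $(x,v)$ and its direction $e$ lie in a space $\mathcal X$. Let $\Phi$ be the completion from Lemma~\ref{lem:complete} with this $e$, and let $\mathcal A$ be the span of $e$ and the new coordinates. Write each subsequent point as $\bar x_k+x_k$, where
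\[
\bar x_k\in\mathcal X,\qquad(\bar x_k,e)=(x,e),\qquad x_k\in\mathcal A .
\]
Let $(\bar y_k,\bar h_k,\bar g_k)$ be the record of $\Phi$ at $\bar x_k$. By Lemma~\ref{lem:complete}(iii), $\bar g_k\perp\mathcal A$ and $(\bar y_k,e)=(x,e)$.

The adversary answers with the record
\[
(\bar y_k+y_k,\ \bar h_k,\ \bar g_k+g_k),
\]
where $y_k,g_k\in\mathcal A$ come from Lemma~\ref{lem:turn}, scaled by $V$. That lemma applies because the components in $\mathcal A$ play the game \eqref{eq:game} from the state $(0,Ve)$ with answers $g_k$.

The old records and the barred records are consistent by Lemma~\ref{lem:complete}(i). So it suffices to check that the extra terms on the right of \eqref{eq:consistent} are nonpositive. For two new records, the extra term is $(g_k,y_l-y_k)\le0$. For an old record $(y^\circ,h^\circ,g^\circ)$ and a new one, the two extra terms are
\begin{gather*}
(g^\circ,y_k)=(g^\circ,e)(e,y_k)\le0,\\
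(g_k,y^\circ-\bar y_k-y_k)=(g_k,e)(y^\circ-x,e)+(g_k,y_0-y_k)\le0 .
\end{gather*}
Here we used \eqref{eq:signs} and the fact that $(x,v)$ is clear. Lemma~\ref{lem:complete}(i) also shows that $\min_jh_j$ is unchanged.

The final state is clear in the direction $e'$. For the new records this is \eqref{eq:goal}. For an old record, $(e,e')\ge0$ gives $(g^\circ,e')\le0$ and $(y^\circ,e')\le(\bar y_0,e')$. The claim then follows from the case of the first new record.
\end{proof}

\subsection{The lower bound}
We can now prove the main result.

\begin{theorem}[Lower bound for deterministic multiplier rules]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $N\ge3n+5$, $L,R>0$, $f^*\in\R$ and $x^0\in\R^N$. Fix a multiplier rule with step bound $A$ that satisfies \eqref{H1} or \eqref{H2}. The rule may depend on all these data.

Then there is a convex $L$-smooth function $f$ on $\R^N$, with minimum $f^*$ attained within distance $R$ of $x^0$, such that for all $0\le k\le n$,
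\[
f(x^k)-f^*\ \ge\ \frac{f(x^0)-f^*}2\ \ge\
\begin{cases}
\dfrac{cLR^2}{AB\,n\log^2n}&\text{under \eqref{H1}},\\[3mm]
\dfrac{cLR^2}{A\sqrt B\,n^{3/2}\log n}&\text{under \eqref{H2}}.
\end{cases}
\]
\end{theorem}

\begin{proof}
We may take $x^0=0$. We first construct a $2$-smooth function $F$ for a rule with $\tau_k\le1$, reading \eqref{H2} as $\tau_k\le Ba_k$. Step~5 rescales the result. Put $\alpha_k=a_k\tau_k$ and $\delta=n^{-4}$, and let
\[
H(s)=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ s-1/2,&s\ge1.\end{cases}
\]

\medskip\noindent\textbf{Step 1: Coordinates and epochs.}
The function $F$ will be a sum of convex functions on mutually orthogonal coordinate subspaces. One coordinate $s$ carries the term $H(D-s)$. The number $D\in[4,4n^2]$ is specified in Step~4 and depends only on $n$, $B$ and which condition is assumed.

There are also $n+2$ auxiliary unit coordinate vectors $u_0,\dots,u_{n+1}$. Until stated otherwise, the adversary answers at the point $Xu_i$ of the $i$th axis with the \emph{linear record}
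\[
(y,h,g)=\big((X+\delta)u_i,\ -\delta X-\delta^2/2,\ -\delta u_i\big).
\]
These are the records of the function $-\delta X$, and they are consistent. While they are used, $(v^k,u_i)\ge0$, and $X$ is nondecreasing and lies in $[0,\delta n^2]$. At least $2(n+1)$ coordinates remain. They serve as new coordinates, and the iterates vanish in each of them until it is used.

Divide the iterations into \emph{epochs}, the first starting at time $0$. For an epoch starting at $k_0$, put $\pi_k=\prod_{k_0\le j<k}\beta_j$. The next epoch starts at the first time $k_1$ with $\pi_{k_1}<1/2$. The \emph{cost} of the epoch is the sum of $\alpha_k$ over its steps $k_0\le k<k_1$.

In terms of the velocity $v^k/\pi_k$, every step of the epoch with $\pi_{k+1}\ge1/2$ is a move \eqref{eq:game}, with
\[
a=a_k/\pi_{k+1},\qquad\tau=\tau_k\pi_{k+1},\qquad\alpha=\alpha_k .
\]
Only the last step of an epoch can fail to be such a move.

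\medskip\noindent\textbf{Step 2: The answers in the $i$th epoch.}
Here $1\le i\le n+1$. The adversary plays in the subspace spanned by $u_i$ and the new coordinates that it takes during this epoch.

First it continues to give linear records until the moves have total cost at least $1$. Then $\sum a\ge1$, so the velocity along $u_i$ is at least $\delta$.

Next it keeps $y$ and $h$ of the last linear record, and answers $g=x-y$ while $(x-y,u_i)<0$. These records are consistent with the linear ones, because $-\delta\le(g,u_i)<0$. The distance to be covered is at most $\delta$, so this stage ends once its moves have $\sum\tau\ge1$, or earlier. Within total cost $5$, the state is thus clear in the direction $u_i$, with speed at least $\delta$.

The adversary then applies Lemma~\ref{lem:amplify} repeatedly. After $O(\log n)$ applications, it reaches a time $k$ at which the state is clear in some direction $e$ with speed $V\ge6n^2$. It now fixes the function on this subspace as
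\begin{equation}\label{eq:trap}
\Phi(x)+H\big((x-x^k,e)\big),
\end{equation}
where $\Phi$ is the completion with direction $e$. Since the state is clear, the second term and its gradient vanish at all $y_j$ and at all earlier iterates. So \eqref{eq:trap} agrees with all earlier answers and has minimum $\min_jh_j$.

If the epoch ends before this stage, the adversary fixes the function on the subspace as the completion with $e=0$. In either case, all later answers in the subspace come from the fixed function.

Suppose that \eqref{eq:trap} has been fixed at time $k$. Its derivative along $e$ is at most $1$. So for all $l$ with $k\le l\le n$, even after the epoch has ended,
\[
(v^l,e)\ge\pi_lV-n,\qquad(x^l-x^k,e)\ge V\sum_{k\le j<l}\tau_j\pi_{j+1}-n^2 .
\]
Once the epoch has made further moves of total cost at least $2$, the last sum is at least $1$. From then on, the second term in \eqref{eq:trap} is at least $H(5n^2)\ge D$.

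Adding the costs of all stages, we obtain a number $K=C\log^2n\ge1$ with the following property:
\begin{equation}\label{eq:alternative}
\text{if the steps $j<l$ of one epoch cost more than $K$, then }F(x^l)-\min F\ge D .
\end{equation}

\medskip\noindent\textbf{Step 3: The final function.}
After $x^n$ has been answered, let $X_i\in[0,\delta n^2]$ be the position of the last linear record on the axis $u_i$, for $i\ge1$. On the axis $u_0$ add one more linear record, at
\[
X_0=(n+2)\delta n^2-\sum_{i\ge1}X_i\ \ge\ \delta n^2 .
\]
Complete all subspaces and axes not yet fixed, with $e=0$. Let $F$ be the sum of all the pieces. It is convex and $2$-smooth, and it agrees with all answers. Since the rule is deterministic, it generates on $F$ the iterates used in the construction.

By Lemmas~\ref{lem:complete}(ii) and~\ref{lem:amplify}, the piece containing $u_i$ has minimum $-\delta X_i-\delta^2/2$, attained at $(X_i+\delta)u_i$. Hence
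\[
\min F=-(n+2)\delta^2(n^2+\tfrac12)\in[-\tfrac12,0],
\]
a number known before the run. Also $F$ has a minimizer of norm at most $D+(n+2)(n^2+1)\delta\le2D$. Since $F(0)=D-\frac12$,
\begin{equation}\label{eq:gap0}
D/2\le F(0)-\min F\le D .
\end{equation}

\medskip\noindent\textbf{Step 4: Progress when every epoch has small cost.}
Fix $l\le n$, and suppose that in every epoch the steps $j<l$ cost at most $K$. Let $n_p$ be the number of these steps in the $p$th epoch. Since $0\le H'\le1$, the coordinate $s$ satisfies
\[
s^l\le\sum_{i\le j<l}a_i\tau_j\prod_{i<r\le j}\beta_r\le n^2 .
\]
If step $i$ is in epoch $p$ and step $j$ is in epoch $q\ge p$, then the product is at most $2^{1-(q-p)}$. Under \eqref{H1} this gives
\[
s^l\le B\sum_{p\le q}2^{1-(q-p)}K(n_q+n_p)\le8BKn=:P .
\]
Under \eqref{H2}, the Cauchy--Schwarz inequality bounds the sum of $\tau_j$ over the steps $j<l$ of one epoch by $\sqrt{BKn}$. So in that case
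\[
s^l\le\sum_{p\le q}2^{1-(q-p)}n_p\sqrt{BKn}\le4n\sqrt{BKn}=:P .
\]
We take $D=4\min\{n^2,P\}$. Then $s^l\le D/4$, and $F(x^l)-\min F\ge H(3D/4)\ge D/2$. Together with \eqref{eq:alternative}, this shows that
\begin{equation}\label{eq:gapl}
F(x^l)-\min F\ge D/2\qquad\text{for all }l\le n .
\end{equation}

\medskip\noindent\textbf{Step 5: Scaling.}
Put $\rho=R/(2D)$ and
\[
f(x)=f^*+\frac{L\rho^2}{2A}\big(F(x/\rho)-\min F\big).
\]
All constants in this formula are known before the run. The given rule for $f$ is therefore a deterministic rule for $F$, with the same $\beta_k$ and $a_k$ and with steps $\tau_kL/(2A)\le1$. It satisfies the normalized form of \eqref{H1} or \eqref{H2}, and we construct $F$ for this rule.

The function $f$ is $L$-smooth and has a minimizer of norm at most $R$. By \eqref{eq:gap0} and \eqref{eq:gapl},
\[
f(x^l)-f^*\ge\frac{f(0)-f^*}2\ge\frac{LR^2}{32AD} .
\]
Since $D\le4P$, the theorem follows.
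\end{proof}

\begin{corollary}[Non-acceleration of the SOF schemes]\label{cor:SOF}
Let $n\ge2$, $N\ge3n+5$, $A\ge1$ and $L,R,f^*>0$. Consider the scheme \eqref{eq:root}--\eqref{eq:SOF}, relaxed or not, with any $S\ge0$. Let $\eta^{k+1}>0$ and $0<\Delta t_k\le\sqrt{A/L}$ be deterministic functions of the history. Then there is a convex $L$-smooth $f$, with minimum $f^*$ attained within distance $R$ of $x^0$, for which the following holds.

\smallskip\noindent\textbf{Case 1 (Constant time step, as in LLM-SOF and RSOF):}
\[
\min_{k\le n}f(x^k)-f^*\ge\frac{cLR^2}{An\log^2n}.
\]
\noindent\textbf{Case 2 (Variable time step, as in ARSOF with its step capped at $\sqrt{A/L}$):}
\[
\min_{k\le n}f(x^k)-f^*\ge\frac{cLR^2}{An^{3/2}\log n}.
\]
\end{corollary}

\begin{proof}
Let $\bar h=\Delta t$ in Case~1 and $\bar h=\sqrt{A/L}$ in Case~2. Put $\omega_k=1$ for the unrelaxed scheme. For the relaxed scheme put $\omega_k=r_k/r_0=\min_{j\le k}\E^j/\E^0$. The points $x^{k+1}$ and the velocities $\omega_kz^{k+1}/(\theta_k\bar h)$ satisfy \eqref{eq:rule} with $\beta_0=0$ and
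\[
\beta_k=\theta_{k-1}\frac{\omega_k}{\omega_{k-1}}\frac{\tilde\xi^k}{\xi^k},\qquad
a_k=\frac{\omega_k\Delta t_k}{\bar h},\qquad
\tau_k=\frac{\bar h\,\Delta t_k\,\theta_k\,\tilde\xi^{k+1}}{\omega_k}.
\]
In the unrelaxed scheme $\tilde\xi^k=\xi^k$. In the relaxed scheme $\tilde\xi^k/\xi^k\le r_{k-1}/r_k$, by \eqref{eq:r} and \eqref{eq:xibound}. Hence $\beta_k,a_k\in[0,1]$.

Suppose that $f(x^j)\ge f(x^0)/2$ for all $j\le k$. Then $\omega_k\ge1/2$ and $\tilde\xi^{k+1}\le2$. So $\tau_k\le4\bar h^2$ and $\tau_k\le8\bar h^2a_k$, and in Case~1 also $a_k\ge1/2$.

Consider the rule that follows the scheme until $f(x^k)<f(x^0)/2$, and uses $(\beta_k,a_k,\tau_k)=(0,1,0)$ from then on. It has step bound $4A$. With $B=2$, it satisfies \eqref{H1} in Case~1 and \eqref{H2} in Case~2.

Apply Theorem~\ref{thm:lower} to this rule. Since $f^*>0$, the first inequality of the theorem gives $f(x^k)\ge f(x^0)/2$ for all $k\le n$. Hence the rule coincides with the scheme on this function.
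\end{proof}

\begin{rem}
Corollary~\ref{cor:SOF} assumes no lower bound on the multiplier. It is also compatible with unconditional energy stability. A multiplier can prevent the amplification by shortening the steps or by damping the momentum. The epochs then have small cost, and Step~4 shows that progress is slow.
\end{rem}

\section{Convergence analysis of the VOS schemes}
The splitting leads outside the class \eqref{eq:rule}. As we shall see, its position update contains the current gradient separately from the velocity. This term is the gradient correction that distinguishes Nesterov's method from Polyak's \cite{SDJS}. Accelerated VOS methods without a multiplier are developed in \cite{VOS}.

\begin{theorem}[Accelerated rate of LLM-VOS and RVOS]\label{thm:VOS}
There is an absolute constant $C_0$ with the following property. Let $n\ge1$, and let $f$ be convex and $L$-smooth with $\|x^0-x^*\|\le R$, where $R>0$. Suppose that a constant has been added to $f$ so that $f^*\ge C_0n^4LR^2$. Apply LLM-VOS or RVOS to the function $f/(h^2L)$, with $y^0=x^0$ and
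\[
h=\frac1{\sqrt{n+5}},\qquad\eta^{k+1}=\frac1{h(1-h)}\Big(\frac5{k+6}-h^2\Big)>0,\qquad0\le k<n .
\]
Then
\[
f(x^k)-f^*\le\frac{1800\,LR^2}{(k+5)^2},\qquad0\le k\le n .
\]
\end{theorem}

\begin{proof}
Put $F=(f-f^*)/L$, $G_k=\nabla F(x^k)$ and $p^k=hv^k/(1-h)$, and write $\xi$ for $\tilde\xi^{k+1}$. The denominator in \eqref{eq:VOS} equals $(k+11)/(k+6)$. Eliminating $y$ gives
\begin{equation}\label{eq:px}
\begin{aligned}
p^{k+1}&=\xi\,\frac{k+6}{k+11}\,(p^k-G_k),\\
x^{k+1}&=x^k-\xi G_k+\frac{k+1}{k+6}\,p^{k+1}+(1-\xi)\frac{1-h}h\,p^k .
\end{aligned}
\end{equation}
Define
\[
q^k=x^k-\frac k{k+5}\,p^k,\qquad w^k=x^k+\frac{k+2}4\,p^k,\qquad\gamma_k=\frac{k+6}4 .
\]
Let $\Lambda_k=(k+1)(k+6)(k+10)/(16k)$ for $k\ge1$, and $\Lambda_{-1}=\Lambda_0=\Lambda_1=77/8$. A direct computation, using $p^0=0$ when $k=0$, shows that
\begin{equation}\label{eq:weights}
\Lambda_kx^k=(\Lambda_k-\gamma_k)q^k+\gamma_kw^k,\qquad\gamma_k^2\le\Lambda_k,\qquad0\le\Lambda_k-\gamma_k\le\Lambda_{k-1}.
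\end{equation}
Set $M_k=\big(2\Lambda_{k-1}F(q^k)+\|w^k-x^*\|^2\big)^{1/2}$, so that $M_0\le4R$.

\medskip\noindent\textbf{Step 1: One step with $\xi=1$.}
In this case \eqref{eq:px} becomes
\[
q^{k+1}=x^k-G_k,\qquad w^{k+1}=w^k-\gamma_kG_k .
\]
This is Nesterov's method in three-sequence form, and we use its standard analysis \cite{Nesterov,Tseng}. Smoothness gives $F(q^{k+1})\le F(x^k)-\frac12\|G_k\|^2$. Convexity and \eqref{eq:weights} give
\[
\Lambda_kF(x^k)\le(\Lambda_k-\gamma_k)F(q^k)+\gamma_k(G_k,w^k-x^*).
\]
Expanding $\|w^{k+1}-x^*\|^2$, we obtain $M_{k+1}\le M_k$. A gradient step does not increase the distance to $x^*$, so also
\[
\|q^{k+1}-x^*\|\le\|x^k-x^*\|\le\max\{\|q^k-x^*\|,M_k\}.
\]

\medskip\noindent\textbf{Step 2: The effect of the multiplier.}
We prove by induction that
\begin{equation}\label{eq:boot}
\max\{\|q^k-x^*\|,M_k\}\le(4+k/n)R .
\end{equation}
Assume this up to an index $k<n$. Then $\|x^j-x^*\|$, $\|G_j\|$ and $\|p^j\|$ are $O(R)$ for $j\le k$. So the pseudo-energies of the rescaled problem satisfy $h^2\E^j=f^*/L+O(R^2)$.

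For large $C_0$, \eqref{eq:xibound} gives $\xi\le2$, and hence $\|p^{k+1}\|=O(R)$. Since $h\eta^{j+1}\le2$, each dissipation term $h\eta^{j+1}\|v^{j+1}\|^2$ with $j\le k$ is $O(R^2/h^2)$. For both updates in \eqref{eq:r} it follows that $h^2r_k=f^*/L+O(nR^2)$. Then \eqref{eq:root} gives
\[
|1-\xi|=O(nLR^2/f^*)=O(C_0^{-1}n^{-3}).
\]

By \eqref{eq:px}, the points $q^{k+1}$ and $w^{k+1}$ differ from those of Step~1 by $O(n|1-\xi|R)$. The function $\sqrt{2F}$ is $1$-Lipschitz, because $\|\nabla F\|^2\le2F$. Also $\Lambda_k=O(n^2)$. Hence the left side of \eqref{eq:boot} increases by at most $O(n^2|1-\xi|R)$. This is at most $R/n$ when $C_0$ is large, which proves \eqref{eq:boot}.

Finally, \eqref{eq:weights} and \eqref{eq:boot} give
\[
\sqrt{2F(x^k)}\le\sqrt{2F(q^k)}+\frac{\gamma_k}{\Lambda_k}\|w^k-q^k\|\le\frac{20R}{k+5}+\frac{40R}{k+6}\le\frac{60R}{k+5},
\]
which is the stated bound.
\end{proof}

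\begin{rem}
The two families of schemes are compared under the same conditions. The rescaled function in Theorem~\ref{thm:VOS} is $h^{-2}$-smooth, so its time step corresponds to $A=1$. Corollary~\ref{cor:SOF} holds for every smoothness constant, every $f^*>0$ and all parameters depending on $n$. So the SOF schemes cannot escape it by the same rescaling and shift.
\end{rem}

\section{Concluding remarks}
In this paper we studied whether scalar feedback can accelerate a direct discretization of the second-order flow. On smooth convex functions in high dimension, with momentum in $[0,1]$ and steps of size $O(1/L)$, no deterministic rule makes the heavy-ball method faster than gradient descent by more than a factor of order $\log^2n$. The bound covers LLM-SOF and RSOF with scalar stabilization and $\Delta t^2=O(1/L)$. Suitably tuned, LLM-VOS and RVOS attain the optimal rate. Their multiplier stays close to one in our proof, and the acceleration comes from the gradient correction created by the splitting.

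Our lower bound does not cover randomized rules, extra oracle calls in a line search, or matrix-valued scalings such as a nonscalar $\mathcal L$. It also needs an upper limit on the steps, so ARSOF without a cap is not covered. The hard functions are not strongly convex, and it is natural to ask for the corresponding bound in terms of the condition number. We also do not know whether the factor $\log^2n$ can be removed, or whether the exponent $3/2$ under \eqref{H2} is sharp.

\begin{thebibliography}{99}
\bibitem{CLXY} H. Chen, W. Liu, Z. Xie, and Y. Yuan, \emph{Second-order flows via an adaptive linear scheme for approaching stationary points of variational functionals}, arXiv:2610.19884, 2026.
\bibitem{VOS} L. Chen, H. Luo, J. Wei, Z. Xu, and Y. Yao, \emph{Accelerated gradient methods through variable and operator splitting}, preprint, 2025.
\bibitem{DFST} S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, \emph{Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses}, preprint, 2023.
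\bibitem{DT} Y. Drori and M. Teboulle, \emph{Performance of first-order methods for smooth convex minimization: a novel approach}, Math. Program., 145 (2014), pp. 451--482.
\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, in European Control Conference, 2015, pp. 310--315.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291, 2023.
\bibitem{HZ} C. He and S. Zhang, \emph{Heavy-ball method under randomized schedules}, arXiv:2609.09743, 2026.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim., 26 (2016), pp. 57--95.
\bibitem{Li} X. Li, J. Liu, Z. Mao, J. Wei, and X. Zhao, \emph{Several accelerated and stable pseudo-energy-dissipative Lagrange multiplier methods based on second-order flow and variable splitting}, arXiv:2609.39695, 2026.
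\bibitem{LT} H. Liu and X. Tian, \emph{Dynamic behavior for a gradient algorithm with energy and momentum}, arXiv:2203.12199, 2022.
\bibitem{LSZ} X. Liu, J. Shen, and X. Zhang, \emph{An efficient and robust scalar auxiliary variable based algorithm for discrete gradient systems arising from optimizations}, SIAM J. Sci. Comput., 45 (2023).
\bibitem{Moreau} J.-J. Moreau, \emph{Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France, 93 (1965), pp. 273--299.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nesterov} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl., 27 (1983), pp. 372--376.
\bibitem{OC} B. O'Donoghue and E. Cand\`es, \emph{Adaptive restart for accelerated gradient schemes}, Found. Comput. Math., 15 (2015), pp. 715--732.
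\bibitem{Polyak} B. T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys., 4 (1964), pp. 1--17.
\bibitem{SDJS} B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, \emph{Understanding the acceleration phenomenon via high-resolution differential equations}, Math. Program., 195 (2022), pp. 79--148.
\bibitem{SBC} W. Su, S. Boyd, and E. J. Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res., 17 (2016), pp. 1--43.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017), pp. 307--345.
\bibitem{Tseng} P. Tseng, \emph{On accelerated proximal gradient methods for convex-concave optimization}, manuscript, 2008.
\bibitem{HBlower} \emph{A lower bound for the heavy-ball method on smooth convex functions}, preprint, 2026.
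\bibitem{Verlet} \emph{Heavy-ball acceleration beyond quadratics via Verlet energies}, arXiv:2612.10227, 2026.
\end{thebibliography}
\end{document}
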